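# Bundling for Auctions Without a Point Prior

Claude

*Autonomous unpublished manuscript*

**Keywords:** Bundling, combinatorial auctions, VCG, revenue maximization, prior-free auctions

## Abstract

Kroer and Sandholm proposed raising the revenue of the Vickrey-Clarke-Groves (VCG) mechanism by bundling the items according to a forecast of the bids. We study what bundling alone can earn without such a forecast. Let there be $n$ bidders and $m$ items, and let $G$ be the optimal welfare minus the highest value for the grand bundle.

For submodular valuations no prior is needed. A random level of any balanced binary hierarchy of bundles earns at least $G/(2\lceil\log_2 m\rceil)$ in expectation, and the best ratio achievable by a random bundling is $\Theta(\min\{n,\log m\})$.

For general monotone valuations, bundling in advance can fail even under a known prior with independent bidders. We construct such a prior, with polynomially many items, on which $G=\Omega(n)$ while every bundling earns $O(1)$ in expectation.

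The failure disappears if the seller fixes only a random bound on the *number* of bundles and lets VCG choose them. This earns $G/H_{\min\{n,m\}-1}$ in expectation for all monotone valuations, where $H_k$ is the $k$th harmonic number. No truthful, individually rational mechanism guarantees a larger fraction of $G$.

## 1 Introduction

The VCG mechanism is truthful and efficient, but its revenue can be zero. Kroer and Sandholm [10] study a simple remedy: partition the items into bundles and run VCG on the bundles. This treats bidders symmetrically and uses no reserve prices. They choose the partition using a *point prior*, that is, a forecast of the bids. They prove that revenue is Lipschitz continuous in the bid values, and they close by asking how different forms of bundling and reserve pricing compare in power.

Continuity helps only when the forecast is nearly right. We ask how much bundling can earn when the seller has only a probabilistic prior, or none at all.

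A bidder who is far stronger than the rest cannot be made to pay her value, so a benchmark must discount her. Let $W$ be the optimal welfare without bundling, and let $s$ be a bidder with the highest value for the set $M$ of all items. We use two benchmarks:

- $W^{-s}$, the optimal welfare without $s$, which is due to Micali and Valiant [13];
- $G=W-v_s(M)$.

We have $G\le W^{-s}\le W$, and all three are within a factor of two when $v_s(M)\le W/2$. Our results are the following.

1. **Submodular bidders need no prior (Section 3).** Halve the item set recursively, in any way, and run VCG on a random level. The expected revenue is at least $W^{-s}/(2\lceil\log_2m\rceil)$. When $m$ is polynomial in $n$, this is within a constant factor of the best guarantee of any truthful, individually rational mechanism, including those with reserve prices.

2. **With complements, a known prior is not enough (Section 4).** There are independent bidders, with $m=n^{100}$ and $W=3n/2$, for whom every bundling has expected revenue at most 50. An accurate point prior would yield at least $n/4$. The grand bundle always earns $W^{-s}/(n-1)$, so with this many items its guarantee is optimal up to a constant. This is our main technical result.

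3. **Letting the bids choose the bundles is exactly optimal against $G$ (Section 5).** The seller draws $k$ with probability proportional to $1/k$ and runs VCG over all bundlings with at most $k$ bundles. For all monotone valuations this earns $G/H_{\min\{n,m\}-1}$ in expectation, and the constant cannot be improved.

These results concern revenue only. We assume throughout that winner determination is solved exactly.

### 1.1 Prior research on bundling

#### 1.1.1 Bundling with prices

Feldman, Gravin and Lucier [4] and Dobzinski et al. [2] bundle and price items when the valuations are known, and obtain logarithmic revenue guarantees in several settings. Our short argument for the point prior in Theorem 4.1 counts empty-handed bidders, as the high-demand bundlings of [2] do. Partitions fixed in advance are known to lose a logarithmic factor with many additive bidders, even when prices are allowed (see [18]).

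#### 1.1.2 Bundling and supply limits in auctions

Palfrey [16] compares bundled and separate auctions. Ghosh, Nazerzadeh and Sundararajan [5] approximate the best bundling for known additive values. Huang [8] analyzes the grand-bundle auction for additive bidders with independent regular item values. The mixed bundling auctions of Jehiel, Meyer-ter-Vehn and Moldovanu [9] let the partition depend on the bids, and the mechanism of Section 5 is a limiting case of that idea.

Roughgarden, Talgam-Cohen and Yan [17], and recently Babaioff, Feng and Luo [1], replace reserve prices by supply limits for unit-demand bidders under distributional assumptions. Randomizing the supply on a logarithmic scale appears in work on money burning [7].

#### 1.1.3 Prior-free combinatorial auctions

Likhodedov and Sandholm [11] obtain revenue guarantees that are logarithmic in the range of the values. The closest work to ours is by Micali and Valiant [13]. They add random surcharges to VCG prices and earn an $\Omega(1/\log\min\{n,m\})$ fraction of $W^{-s}$ for unrestricted valuations, with an almost matching impossibility result.

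Logarithmic guarantees are therefore known once prices are available. What is new here is when bundling alone attains them, when it cannot, and the exact constant for the smaller benchmark $G$.

## 2 Notation and problem formulation

There is a set $N$ of $n\ge2$ bidders and a set $M$ of $m\ge2$ items. Each valuation $v_i:2^M\to\mathbb R_{\ge0}$ is monotone, with $v_i(\emptyset)=0$. We write $v_i(T\mid S)=v_i(S\cup T)-v_i(S)$. If $v_i$ is submodular, then $v_i(\cdot\mid S)$ is subadditive for every $S$.

A *bundling* $\phi$ is a partition of $M$. An allocation $\alpha$ is *consistent* with $\phi$ if every $\alpha_i$ is a union of bundles. Let $W_\phi$ be the largest welfare of a consistent allocation, and let $W_\phi^{-i}$ be the largest welfare of one that gives $i$ nothing.

VCG picks an optimal consistent $\alpha$ and charges $p_i=W_\phi^{-i}-\sum_{j\ne i}v_j(\alpha_j)$. Its revenue is

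$$r_\phi=\sum_{i\in N}W_\phi^{-i}-(n-1)W_\phi. \tag{1}$$

This lies in $[0,W_\phi]$ and does not depend on tie-breaking. The grand bundle earns $\max_{j\ne s}v_j(M)\ge W^{-s}/(n-1)$.

We use two standard facts. First, if $X_1,\dots,X_h$ have a common mean $a$, then

$$\mathbb E\max_i X_i\le a+\Big(\sum_i\operatorname{Var}X_i\Big)^{1/2}. \tag{2}$$

Second, let $X$ be a function of $m$ independent variables that changes by at most $c$ when one variable changes. McDiarmid's inequality [12] gives $\Pr[|X-\mathbb EX|>u]\le2\exp(-2u^2/(c^2m))$.

## 3 A fixed hierarchy suffices for submodular bidders

### 3.1 Revenue guarantee

We say that $\phi'$ *splits* $\phi$ if it is obtained by cutting each bundle of $\phi$ into at most two parts. Let $D=\lceil\log_2m\rceil$. Fix any bundlings $\phi_0,\dots,\phi_D$ such that $\phi_0=\{M\}$, each $\phi_{d+1}$ splits $\phi_d$, and $\phi_D$ consists of singletons.

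**Theorem 3.1.** *For every profile of monotone submodular valuations,*

$$\frac1D\sum_{d=0}^{D-1}r_{\phi_d}\ \ge\ \frac{W^{-s}}{2D}.$$

The proof rests on the following lemma, which says that welfare lost by not splitting shows up as revenue.

**Lemma 3.2.** *Suppose the valuations are monotone submodular and $\phi'$ splits $\phi$. Then $W_{\phi'}\le W_\phi+2r_\phi$ and $W^{-s}_{\phi'}\le W^{-s}_\phi+2r_\phi$. Also $W_{\phi'}\le2W_\phi$.*

*Proof.* Let $\alpha$ be an optimal allocation for $\phi$ that allocates every item, and let $\beta$ be any allocation consistent with $\phi$. As is common (see, e.g., [3]), we bound a payment by reassigning the payer's items. Removing $i$ and giving $\beta_j\cap\alpha_i$ to each $j\neq i$ shows that

$$p_i\ge\sum_{j\ne i}v_j(\beta_j\cap\alpha_i\mid\alpha_j).$$

For fixed $j$, the sets $\beta_j\cap\alpha_i$ with $i\ne j$ partition $\beta_j\setminus\alpha_j$. Summing over $i$ and using submodularity gives

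$$r_\phi\ge\sum_j v_j(\beta_j\mid\alpha_j). \tag{3}$$

Now let $\gamma$ be consistent with $\phi'$. Let $\beta^1$ give each bundle of $\phi$ to the bidder, if any, who holds its first part in $\gamma$. Define $\beta^2$ in the same way from the second parts. Then $\gamma_j\subseteq\beta_j^1\cup\beta_j^2$, so

$$v_j(\gamma_j)\le v_j(\alpha_j)+v_j(\beta^1_j\mid\alpha_j)+v_j(\beta^2_j\mid\alpha_j).$$

Summing over all $j$, or over $j\ne s$, and applying (3) twice gives the first two claims. The third follows from $v_j(\gamma_j)\le v_j(\beta_j^1)+v_j(\beta_j^2)$. □

*Proof of Theorem 3.1.* The bundling $\phi_1$ has at most two bundles, so $W_{\phi_1}^{-s}\le2\max_{j\ne s}v_j(M)=2r_{\phi_0}$. Add to this the inequalities $W^{-s}_{\phi_{d+1}}-W^{-s}_{\phi_d}\le2r_{\phi_d}$ for $1\le d<D$. □

### 3.2 A deterministic bundling for any prior

A seller who has a prior needs no randomization and only has to compare $D$ bundlings.

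**Corollary 3.3.** *For every prior over monotone submodular profiles with $\mathbb EW<\infty$, possibly correlated across bidders, some $d<D$ satisfies both $\mathbb Er_{\phi_d}\ge\mathbb EW^{-s}/(4D)$ and $\mathbb EW_{\phi_d}\ge\mathbb EW/4$.*

*Proof.* Welfare is nondecreasing in $d$. If $\mathbb EW_{\phi_0}\ge\mathbb EW/2$, apply Theorem 3.1. Otherwise let $d_0<D$ be the last level with $\mathbb EW_{\phi_{d_0}}<\mathbb EW/2$. By Lemma 3.2, every level $d\ge d_0$ has expected welfare at least $\mathbb EW/4$, and $\sum_{d=d_0}^{D-1}\mathbb Er_{\phi_d}\ge\mathbb EW/4$. □

### 3.3 Tightness

**Proposition 3.4.** *Let $m\ge32$ and $J=\lfloor\log_2m\rfloor-4$. There is a prior over additive profiles with $\mathbb EG\ge1/4$ on which every bundling has $\mathbb Er_\phi\le1/n+6/J$.*

*Proof.* Draw $j$ uniformly from $\{1,\dots,J\}$. Each item is independently *live* with probability $2^{-j}$. A live item is worth $2^j/m$ to one uniformly random bidder, and all other values are zero. Given $j$, we have $\mathbb EW=1$, and (2) gives $\mathbb Ev_s(M)\le1/n+(2^j/m)^{1/2}\le3/4$.

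For additive bidders, VCG sells each bundle $b$ at its second-highest value. Put $\lambda_j=|b|2^{-j}$ and count each bidder's live items in $b$. The second-largest count has mean at most $\lambda_j/n+\sqrt{\lambda_j}$, by (2). It is also at most the number of pairs of live items in $b$, whose mean is at most $\lambda_j^2$. Given $j$, the expected revenue from $b$ is therefore at most

$$\frac{|b|}m\Big(\frac1n+\min\{\lambda_j,\lambda_j^{-1/2}\}\Big).$$

Summed over $j$, the minima total at most $2+1/(1-2^{-1/2})<6$. Average over $j$ and sum over $b$. □

Combining this with Theorem 3.1 and the grand bundle, the best ratio of a random bundling for submodular bidders is $\Theta(\min\{n,\log m\})$, against either benchmark.

## 4 With complements, every fixed bundling can fail

**Theorem 4.1.** *For every sufficiently large even $n$ and $m=n^{100}$, there is a prior with independent bidders, whose valuations are monotone and take values in $\{0,1,2\}$, such that:*

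1. *every bundling has $\mathbb Er_\phi\le50$;*
2. *every profile in the support has $W=3n/2$ and admits a bundling with revenue at least $n/4$.*

By averaging, the first statement also holds for every random bundling chosen independently of the bids.

The idea is as follows. The bidders can coordinate on plans arranged in levels, and a plan of level $\ell$ has welfare $\ell$. The bundling determines the highest feasible level. Removing a bidder may make the next level feasible, but only if she is one of those whose own value rises by one at that level. The others then gain nothing from her absence, so she pays nothing.

### 4.1 The construction

The *levels* are the integers $\ell$ with $50\le\ell\le L=3n/2$. Set

$$\varepsilon=n^{68},\qquad R=n^{72},\qquad t_\ell=n^{97}\ell^{-20}.$$

For large $n$, every level satisfies $t_\ell\ge100\ell R$.

**Roles.** Group the bidders into $n/2$ ordered pairs, and let $h(\ell)=\lfloor\ell/3\rfloor$. At level $\ell$, each of the first $h(\ell)$ pairs has one *high* member and one *low* member. The first member is high when $\ell$ is even, and the second when $\ell$ is odd. In the next pair, the first $\ell\bmod3$ members are low.

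High and low bidders are called *active*. There are at most $2h(\ell)+2\le3h(\ell)$ of them. Let $y_i(\ell)$ be 2, 1 or 0 according as $i$ is high, low or inactive. The following properties are immediate.

- **(Y1)** $\sum_iy_i(\ell)=\ell$.
- **(Y2)** $y_i(\ell+1)\le y_i(\ell)+1$.
- **(Y3)** A bidder who is high at level $\ell$ is low at level $\ell+1$.

**Plans.** A *plan* is a pair $\pi=(x,\ell)$, where $x\in\{1,\dots,R\}^n$ and $\ell$ is a level. Each plan has a *coloring* $M\to N$, and $S_{\pi,i}$ denotes the set of items of color $i$. The colorings are fixed in Section 4.3 and are known to the seller.

If bidder $i$ receives the set $S$, her *shortfall* under $\pi$ is $|S_{\pi,i}\setminus S|$. Her *tolerance* is $t_\ell+x_i$ if she is high and $13t_\ell$ if she is low. In both cases it is at most $13t_\ell$.

**Valuations.** Each bidder $i$ draws a signal $z_i$ uniformly and independently from $\{1,\dots,R\}$. A plan $(x,\ell)$ *serves* $i$ if she is active at level $\ell$, if $x_i=z_i$, and if her shortfall is at most her tolerance.

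Her value $v_i(S)$ is the largest $y_i(\ell)$ over the plans that serve her when she receives $S$, or zero if there is none. This valuation is monotone and depends only on $z_i$.

### 4.2 Shortfalls under a random coloring

Fix a bundling $\phi$, and color the items uniformly and independently. Let $Z_i(b)$ be the number of items of color $i$ in bundle $b$. For $2\le h\le n$, define

$$F(h)=\frac1h\sum_{b\in\phi}\mathbb E\Big[\sum_{i\le h}Z_i(b)-\max_{i\le h}Z_i(b)\Big].$$

For a set $A$ of at least two bidders, we use two random variables.

- $\Lambda_A$ is the minimum, over allocations consistent with $\phi$, of the largest shortfall in $A$.
- For $i\in A$, $K_{A,i}$ is the number of items of color $i$ whose bundle contains another item with a color in $A$.

**Lemma 4.2.** *For every bundling:*

*(a) $F(h)$ is nondecreasing in $h$, and $F(h)/(h-1)$ is nonincreasing.*

*(b) If $|A|=h\ge2$, then $\mathbb E\Lambda_A\ge F(h)$. If also $h\ge3$, then $\mathbb E\Lambda_A\le\frac h{h-2}F(h)+\varepsilon$.*

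*(c) If $2\le h\le|A|\le3h$, then $\mathbb EK_{A,i}\le12F(h)$.*

*Proof.* (a) Let $h\ge3$ and $u_1\ge\dots\ge u_h\ge0$, and let $\Delta$ be the sum of these numbers minus their maximum. Deleting $u_1$ lowers $\Delta$ by $u_2$, and deleting any other $u_i$ lowers it by $u_i$. A uniformly random deletion thus lowers it by $(\Delta+u_2)/h$ on average, which lies between $\Delta/h$ and $2\Delta/h$. Applying this to the counts in each bundle, and using symmetry among the colors, gives

$$(h-2)F(h)\le(h-1)F(h-1)\le(h-1)F(h).$$

(b) A bundle has at most one owner, so it adds at least $\sum_{i\in A}Z_i(b)-\max_{i\in A}Z_i(b)$ to the total shortfall in $A$. This gives the lower bound.

For the upper bound, call $b$ large if $|b|>n^2$. Leave the large bundles unallocated. Give every other bundle to a bidder in $A$ with the largest count, breaking ties uniformly and independently.

By symmetry, a small bundle adds exactly its term in $F(h)$ to the expected shortfall of each bidder in $A$. A large bundle adds $|b|/n$. By (2), its expected largest count is at most $|b|/n+\sqrt{|b|}\le2|b|/n$, so its term in $F(h)$ is at least $\frac{h-2}h\cdot\frac{|b|}n$.

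The shortfalls in $A$ therefore have a common mean of at most $\frac h{h-2}F(h)$. Different bundles contribute independently, each with variance at most $n^2|b|$. By (2), the expected maximum exceeds the mean by at most $(n^3m)^{1/2}\le\varepsilon$.

(c) We have $\mathbb EK_{A,i}=e(|A|)$, where

$$e(h)=\sum_{b\in\phi,\ |b|\ge2}\frac{|b|}n\Big(1-(1-h/n)^{|b|-1}\Big).$$

This function is concave on $[0,n]$ and vanishes at zero, so $e(|A|)\le3e(h)$. It remains to show that $e(h)\le4F(h)$.

In each bundle with at least two items colored from $\{1,\dots,h\}$, arrange those items in a cycle by index. The expected total number of items on these cycles is $he(h)$. Given the cycles, each item differs in color from its successor with probability $1-1/h\ge1/2$.

Fix a most frequent color in each cycle. Every color change involves an item of some other color, and each item is involved in at most two changes. Hence $he(h)/2\le2hF(h)$. □

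### 4.3 Fixing the colorings

For a level $\ell$ and $x\in\mathbb Z^n$, define one more function of the random coloring:

$$\Gamma_{\ell,x}=\min_{\alpha\text{ consistent with }\phi}\ \ \max_{i\text{ high at }\ell}\big(\text{shortfall of }i\text{ in }\alpha\ -\ x_i\big).$$

Let $g_\ell(x)=\mathbb E\Gamma_{\ell,x}$. This depends on $x$ only through the coordinates of the high bidders. Adding one to every coordinate lowers it by exactly one.

A plan $(x,\ell)$ is *typical* for $\phi$ if, under its coloring, each of the following is within $\varepsilon$ of its mean:

- $\Lambda_A$, for every $A$ with $|A|\ge2$;
- $\Gamma_{\ell,x}$;
- $K_{P,i}$ for every $i\in P$, where $P$ is the set of bidders active at level $\ell$.

**Lemma 4.3.** *For large $n$, the colorings can be chosen so that:*

*(a) $|S_{\pi,i}\cap S_{\pi',j}|\ge n^{98}/2$ for all plans $\pi\ne\pi'$ and all bidders $i,j$;*

*(b) for every bundling, fewer than $\varepsilon$ plans are not typical.*

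*Proof.* Choose all colorings uniformly and independently. The number of plans is $Q\le2nR^n=\exp(O(n\log n))$.

Each intersection in (a) has mean $n^{98}$, and falls below half of that with probability at most $2\exp(-n^{96}/2)$. There are at most $Q^2n^2$ intersections, so (a) holds with probability $1-o(1)$.

For (b), fix $\phi$. Typicality of a plan involves at most $2^n$ variables, and recoloring one item changes each of them by at most 2. By McDiarmid's inequality, a plan fails to be typical with probability at most $\delta=2^{n+1}\exp(-n^{36}/2)$.

The plans are colored independently, so at least $\varepsilon$ of them fail with probability at most $(Q\delta)^\varepsilon\le\exp(-n^{104}/4)$. There are at most $m^m=\exp(100n^{100}\ln n)$ bundlings, so (b) also holds with probability $1-o(1)$. □

We fix such colorings. Forcing coordination through intersecting random partitions is an idea of Nisan [15].

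All tolerances are at most $13n^{97}$, which is less than $n^{98}/4$ for large $n$. So (a) implies that $v_i(\emptyset)=0$. It also implies that two bidders cannot be served by different plans in the same allocation, because each item of the intersection is missed by one of them.

Consequently, every allocation has a plan $(x,\ell)$, which we call *its plan*, with the following property. The plan serves the set $A$ of bidders who get positive value, and the welfare equals $\sum_{i\in A}y_i(\ell)$. In particular, welfare never exceeds $L$.

### 4.4 Open and closed levels

Fix a bundling $\phi$. Call the signal vector $z$ *good* if both of the following hold.

- Every plan $(x,\ell)$ with $x_i=z_i$ for some $i$ is typical for $\phi$.
- $|g_\ell(z)-t_\ell|>\varepsilon$ for every level $\ell$.

The first condition fails with probability at most $n\varepsilon/R$, by Lemma 4.3(b).

For the second, the cube $\{1,\dots,R\}^n$ is covered by at most $nR^{n-1}$ lines in direction $(1,\dots,1)$. Along each line, $g_\ell$ drops by one per step, so at most $3\varepsilon$ points of the line violate the condition at a given level. Therefore

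$$\Pr[z\text{ is not good}]\le(n+3nL)\,\varepsilon/R\le6/n^2. \tag{4}$$

For good $z$, call level $\ell$ *open* if $g_\ell(z)<t_\ell-\varepsilon$, and *closed* if $g_\ell(z)>t_\ell+\varepsilon$. Every level is one or the other.

**Lemma 4.4.** *If $z$ is good and level $\ell$ is open, then $W_\phi\ge\ell$.*

*Proof.* The plan $(z,\ell)$ is typical, so $\Gamma_{\ell,z}<t_\ell$. Hence it serves all high bidders in some consistent allocation. Typicality and Lemma 4.2(b) then give $F(h(\ell))\le t_\ell+R+\varepsilon$. By typicality and Lemma 4.2(c), every active bidder $i$ has

$$K_{P,i}\le12(t_\ell+R+\varepsilon)+\varepsilon\le13t_\ell.$$

Now take each bundle that contains exactly one item of an active color, and reassign it to the bidder of that color. No high bidder's shortfall increases, and each low bidder's shortfall becomes at most $K_{P,i}$. All active bidders are thus served, and (Y1) completes the proof. □

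**Lemma 4.5.** *Let $z$ be good and let level $k$ be closed. Consider a consistent allocation whose plan has level $\ell=k+j$ with $j\ge0$, and let $A$ be its set of bidders with positive value. Then either $|A|<h(k)$, or at least $j+1$ of the bidders who are high at level $\ell$ lie outside $A$.*

*Proof.* Write $h=h(k)$. Since $k\ge50$, we have $h\ge16$ and $h-1\ge0.3k$. Suppose that $|A|\ge h$ and that at most $j$ high bidders lie outside $A$. The plan $(x,\ell)$ serves someone, so it is typical.

If $j=0$, all high bidders are served. Then $x$ agrees with $z$ on their coordinates, and $\Gamma_{k,x}\le t_k$. This gives $g_k(z)=g_k(x)\le t_k+\varepsilon$, although $k$ is closed.

Now let $j\ge1$ and put $u=j/k$, so that $t_k/t_\ell=(1+u)^{20}$. Signals are positive, so Lemma 4.2(b) gives $t_k+\varepsilon<g_k(z)\le\frac h{h-2}F(h)+\varepsilon$. That is,

$$F(h)>(1-2/h)\,t_k. \tag{5}$$

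All bidders in $A$ are served, so $F(h)\le F(|A|)\le\Lambda_A+\varepsilon\le14t_\ell$. With (5), this yields $(1+u)^{20}<16<1.15^{20}$. Hence $1/k\le u<0.15$, and in particular $h-j\ge2$.

At least $h-j$ high bidders are served, so

$$F(h-j)\le t_\ell+R+\varepsilon\le(1+1/h)\,t_\ell.$$

Lemma 4.2(a) gives $F(h-j)\ge\big(1-\frac j{h-1}\big)F(h)$. Combining these two bounds with (5),

$$\frac1{1+20u}\ \ge\ \frac{t_\ell}{t_k}\ \ge\ \Big(1-\frac j{h-1}\Big)\Big(1-\frac2h\Big)\Big(1-\frac1h\Big)\ \ge\ 1-\frac{j+3}{0.3k}.$$

Rearranging,

$$\frac{20u}{1+20u}\le\frac{10u}3+\frac{10}k.$$

The left side is concave in $u$ and the right side is affine. Since $k>40$, the left side is strictly larger both at $u=1/k$ and at $u=0.15$. It is therefore strictly larger on the whole interval, a contradiction. □

### 4.5 The revenue

*Proof of Theorem 4.1.* Fix $\phi$ and a good $z$. Let $k$ be the least closed level, or $L+1$ if no level is closed. By Lemma 4.5 and (Y1), every consistent allocation is of one of four kinds. Only the first can occur when $k=L+1$.

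1. Its plan has level at most $k-1$.
2. Fewer than $h(k)$ bidders get positive value. Its welfare is at most $2h(k)-2\le k-3$.
3. Its plan has level $k+j$ with $j\ge1$, and at least $j+1$ high bidders get value zero. Its welfare is at most $k+j-2(j+1)\le k-3$.
4. Its plan has level $k$, and some high bidder gets value zero. Its welfare is at most $k-2$.

If $k=50$, the first kind does not occur, so $r_\phi\le W_\phi\le48$.

Otherwise level $k-1$ is open, and Lemma 4.4 together with the list gives $W_\phi=k-1$. We claim that for every bidder $i$,

$$W_\phi^{-i}\le k-1-y_i(k-1). \tag{6}$$

Consider a consistent allocation that gives $i$ nothing.

- If it is of the first kind, with level $\ell$, its welfare is at most $\ell-y_i(\ell)$. This quantity is nondecreasing in $\ell$ by (Y2), so the bound holds.
- For the second and third kinds, the bound holds because $y_i(k-1)\le2$.
- For the fourth kind, it holds if $y_i(k-1)\le1$. If $y_i(k-1)=2$, then $i$ is low at level $k$ by (Y3). The allocation loses her value as well as that of a high bidder, so its welfare is at most $k-3$.

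This proves (6). Summing over $i$ and using (Y1) gives $\sum_iW_\phi^{-i}\le(n-1)W_\phi$. By (1), the revenue is zero.

With (4), we conclude that $\mathbb Er_\phi\le48+6L/n^2\le50$.

For the second statement, let $\pi=(z,L)$. Giving each bidder $i$ the set $S_{\pi,i}$ shows that $W=L$. A seller who knows $z$ can merge these $n$ sets in pairs, obtaining $n/2$ bundles.

Take an optimal allocation that sells all of these bundles. At least $n/2$ bidders get nothing, so at least $n/4$ bundles contain the set $S_{\pi,i}$ of an empty-handed bidder $i$. She values that bundle at 1 or more, and different bundles correspond to different bidders. Each winner therefore pays at least 1 for every such bundle that she holds. □

## 5 Fixing only the number of bundles

In *$k$-bundle VCG*, the seller maximizes welfare over all allocations that are consistent with some bundling of at most $k$ bundles. She charges the VCG payments for this range. The range does not depend on the bids, so the mechanism is truthful. It uses no reserve prices and treats bidders symmetrically, apart from tie-breaking.

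By monotonicity, the restriction amounts to allowing at most $k$ winners. Let $W_k$, $W_k^{-i}$ and $r_k$ be the resulting welfare, welfare without $i$, and revenue. Let $\mu=\min\{n,m\}$ and $H_k=\sum_{j=1}^k1/j$.

**Theorem 5.1.** *Draw $k\in\{1,\dots,\mu-1\}$ with probability $1/(kH_{\mu-1})$. For every profile of monotone valuations, $\mathbb Er_k\ge G/H_{\mu-1}$. No mechanism that is truthful in expectation and individually rational guarantees a larger fraction of $G$, even for additive valuations.*

We first prove a counterpart of Lemma 3.2 that does not need submodularity.

**Lemma 5.2.** *For $1\le k<n$, we have $r_k\ge k\,(W_{k+1}-W_k)$.*

*Proof.* Let $A$ be a set of $k$ bidders that contains all winners of $k$-bundle VCG. The other bidders pay nothing, so

$$r_k=\sum_{i\in A}W_k^{-i}-(k-1)W_k.$$

Let $\gamma$ attain $W_{k+1}$, and let $A'$ be a set of $k+1$ bidders that contains its winners. Write $a_j=v_j(\gamma_j)$. Choose an injection $\sigma:A\to A'$ that fixes every element of $A\cap A'$, and let $j_0$ be the element of $A'$ that it misses.

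Deleting $\sigma(i)$ from $\gamma$ leaves at most $k$ winners, and $i$ is not among them. Thus $W_k^{-i}\ge W_{k+1}-a_{\sigma(i)}$. Summing over $i\in A$ gives

$$r_k\ge(k-1)(W_{k+1}-W_k)+a_{j_0}.$$

Deleting $j_0$ from $\gamma$ shows that $a_{j_0}\ge W_{k+1}-W_k$. □

*Proof of Theorem 5.1.* We have $W_1=v_s(M)$ and $W_\mu=W$. Lemma 5.2 gives $\sum_{k<\mu}r_k/k\ge G$, which is the guarantee.

For optimality we use the standard equal-revenue argument [6]. Each bidder $i\le\mu$ values only item $i$. Her value $X_i$ is drawn independently, with $\Pr[X_i\ge x]=1/x$ for $x\ge1$. All other values are zero.

Given the other bids, a posted price maximizes the expected payment of one bidder [14], and every price earns at most 1. So the expected revenue is at most $\mu$.

For $k\ge2$, the $k$th largest $X_i$ is the reciprocal of a $\mathrm{Beta}(k,\mu-k+1)$ variable, and has mean $\mu/(k-1)$. Hence $\mathbb EG=\mu H_{\mu-1}$. □

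In these instances $G=W^{-s}$, so Theorem 3.1 is optimal up to a constant among such mechanisms whenever $m$ is polynomial in $n$.

On the profiles of Theorem 4.1, we have $W_k=2k$ for $k\le n/2$. By Lemma 5.2, the deterministic choice $k=n/2-1$ earns at least $n-2$ on every one of them. Fixing the contents of the bundles in advance thus costs a factor of $\Omega(n)$ compared with fixing their number.

## 6 Conclusion and future research

The value of a point prior depends on the valuations and on the form of bundling. For submodular bidders, a hierarchy chosen without any information gives a logarithmic guarantee. For general bidders, replacing the point prior by a known independent prior can cost a factor linear in $n$. Letting the bids determine the bundles removes that loss.

Several questions remain open. We do not know whether a random bundling gives a polylogarithmic guarantee for XOS or subadditive valuations. The valuations of Theorem 4.1 use exponentially many bids, so the theorem also leaves open single-minded bidders and short XOR bids. Finally, we did not optimize the exponent 100, and the best ratio for general valuations as a function of $m$ alone is unknown.
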